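# Sharp Compressibility of Attention: Spectra, Widths, and a Quadratic Law for Queries and Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention weights can be replaced by low-rank matrices when the embedded vocabulary is close to a low-dimensional subspace. Yu et al. (2025) estimated the resulting error by the first discarded singular value, leaving a factor of $\sqrt d$ between their upper and lower bounds. In this paper, we determine the optimal worst-case error in their setting, up to constant factors, for every spectrum, rank, hidden dimension, and sequence length. The answer is an explicit function of the whole spectrum, and it can be smaller than the error of a rank-$r$ singular-vector projection by a factor of order $\sqrt r$. We show that the length-independent bound stated by Yu et al. fails when tokens repeat, and we prove a sharp replacement. We then allow arbitrarily large logits and find that the error due to queries and keys is governed by a product of two widths of the vocabulary, again with a matching lower bound. When the widths decay polynomially, queries and keys need only the square root of the rank suggested by a linear bound.

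## 1 Introduction

Time-series foundation models embed short patches into a large hidden space, so their tokens tend to lie near a subspace of small dimension. Yu et al. (2025, Theorem 3) turned this observation into a compression theorem. They consider a vocabulary $\Xi\in\mathbb R^{d\times N}$ with bounded columns and a layer with $\|W_Q^\top W_K\|_2,\|W_V\|_2=O(\sqrt d)$. They state that rank-$r$ weights reproduce the output on every input from the vocabulary, with Frobenius error $O(\sqrt d\,\sigma_{r+1}(\Xi))$. They also state a lower bound of $\sigma_{r+1}/4$. It uses query and key matrices that exceed the assumed norm bound, and it allows only the value matrix to change.

What, then, is the smallest error that rank-$r$ weights can guarantee? Singular values measure a sum over the vocabulary, whereas a uniform guarantee must protect each token, so one singular value need not determine the answer. We resolve the question as follows; related work is discussed in Appendix A.

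1. **Spectrum and width.** For every prescribed spectrum, we determine up to universal constants how far a vocabulary can be from its best $r$-dimensional subspace. (See Section 2.)
2. **The optimal compression error.** In the setting of Yu et al., the optimal error on inputs of length $L$ is $\Theta(\sqrt{dL}\,\rho_r)$ for an explicit rate $\rho_r\le\sigma_{r+1}$. If the length is unrestricted but each token occurs at most $M$ times, it is $\Theta(\sqrt{dM}\,\sigma_{r+1})$. Both lower bounds use admissible weights and let all three matrices change. (See Section 3.)
3. **A quadratic law.** In terms of the widths of the vocabulary, we find the optimal error for every logit scale, with separate ranks for values and for queries and keys. The bounds match for each fixed number of heads. (See Section 4.)
4. **Rank allocation.** For polynomially decaying widths, we derive the ranks that are necessary and sufficient for a given accuracy. (See Section 5.)

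## 2 Spectrum and Width of a Vocabulary

In this section, we study the vocabulary alone. A *vocabulary* is a matrix $\Xi=[x_1\ \cdots\ x_N]\in\mathbb R^{d\times N}$ whose columns, called tokens, satisfy $\|x_i\|\le1$. Its spectrum is the sequence of singular values $\sigma_1\ge\dots\ge\sigma_d\ge0$, and $N$ is unrestricted. We write $\|\cdot\|$ for the Euclidean and spectral norms, and logarithms are natural. The *Kolmogorov width* of the vocabulary is
$$
w_r(\Xi)=\min_{\dim E\le r}\ \max_i\ \operatorname{dist}(x_i,E),\qquad 0\le r<d,
$$
where $E$ ranges over linear subspaces. The truncated singular value decomposition (SVD) gives $w_r\le\sigma_{r+1}$.

To state the optimal estimate, fix an integer $k\ge1$. Set $\Gamma_k(j)=0$ for $j\le0$, and for $1\le j\le d$ set
$$
\Gamma_k(j)=
\begin{cases}
\Gamma_k(j-1)+\dfrac1{k\min\{1,\sigma_j^2\}}, & \sigma_j^2\le e^k,\\[2mm]
\Gamma_k\big(j-\lceil\log\sigma_j^2\rceil\big)+1, & \sigma_j^2>e^k.
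\end{cases}
\tag{1}
$$
With the conventions $1/0=\infty$ and $1/\infty=0$, define
$$
\rho_r=\max_{1\le k\le d-r}\Gamma_k(r+k)^{-1/2}.
$$

**Theorem 1.** Fix $0\le r<d$ and any sequence $\sigma_1\ge\dots\ge\sigma_d\ge0$.

1. **(The spectrum controls the width.)** Every vocabulary with this spectrum satisfies $w_r\le81\rho_r$.
2. **(The rate is optimal for every spectrum.)** Some vocabulary with this spectrum satisfies $w_r\ge\rho_r/5$.

The proof is in Appendix B. Two special cases help in reading the formula. If $\sigma_1\le1$, then
$$
\rho_r^2=\max_{r<m\le d}\ \frac{m-r}{\sigma_1^{-2}+\dots+\sigma_m^{-2}}.\tag{2}
$$
If all singular values equal $\sigma\ge1$, then $\rho_r^2$ has order $\min\{1,(d-r+\log\sigma^2)/d\}$.

In general,
$$
\frac{\min\{1,\sigma_{r+1}\}}{\sqrt{r+1}}\le\rho_r\le\min\{1,\sigma_{r+1}\}.
$$
The left inequality follows by taking $k=1$, and the right one by inspecting the first $k$ steps of (1). The left side is attained when $r+1$ singular values equal one and the others vanish. Thus, the gain over the SVD can be large when a plateau in the spectrum is followed by a steep drop.

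## 3 From Small Width to Low-rank Attention Matrices

We use the layer of Yu et al. Let $d=h\,d_h$, and split each matrix in $W=(W_Q,W_K,W_V)$ into $h$ blocks of size $d_h\times d$. On an input $U\in\mathbb R^{d\times L}$, head $i$ returns
$$
V_iU\operatorname{softmax}(U^\top A_iU),\qquad A_i=\frac{(W_Q^{(i)})^\top W_K^{(i)}}{\sqrt{d_h}},\quad V_i=W_V^{(i)},
$$
where the softmax acts on columns. Stacking the heads gives $\operatorname{Attention}(U;W)$.

We call $W$ *$(\beta,\nu)$-bounded* if $\|A_i\|\le\beta$ and $\|V_i\|\le\nu/\sqrt h$ for all $i$. After the tokens are rescaled into the unit ball, the hypotheses of Yu et al. with constant $C$ become $\beta=C^3$ and $\nu=C^2\sqrt d$. We measure the error by
$$
\operatorname{Err}_L(W,\tilde W)=\max_U\|\operatorname{Attention}(U;W)-\operatorname{Attention}(U;\tilde W)\|_F,
$$
where $U$ ranges over all sequences of $L$ tokens of $\Xi$.

A layer has *rank at most $r$* if all three of its matrices do. A *projection of $W$* is a layer $(W_QP_Q,W_KP_K,W_VP_V)$ with orthogonal projectors $P_Q,P_K,P_V$. It increases neither $\|W_Q^\top W_K\|$ nor $\|W_V\|$, so it meets the stability requirement of Yu et al.

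**Theorem 2.** Let $\Xi$ be any vocabulary and let $0\le r<d$.

1. **(Compressibility.)** Every $(\beta,\nu)$-bounded layer $W$ has a projection $\tilde W$ of rank at most $r$ such that, for all $L\ge1$,
$$
\operatorname{Err}_L(W,\tilde W)\le(1+2\beta)\,\nu\sqrt L\;w_r(\Xi).
$$
2. **(Incompressibility.)** Let $W_V$ be $\nu/\sqrt h$ times an orthogonal matrix, and let $W_Q,W_K$ be arbitrary. Every $\tilde W$ with $\operatorname{rank}\tilde W_V\le r$ satisfies, for all $L\ge1$,
$$
\operatorname{Err}_L(W,\tilde W)\ge\nu\sqrt{L/h}\;w_r(\Xi).
$$

Consequently, for $h=1$, every spectrum, and every $L\ge1$,
$$
\frac15\,\nu\sqrt L\,\rho_r\ \le\ \sup_\Xi\ \sup_W\ \inf_{\tilde W}\ \operatorname{Err}_L(W,\tilde W)\ \le\ 81(1+2\beta)\,\nu\sqrt L\,\rho_r.\tag{3}
$$
Here, $\Xi$ has the given spectrum, $W$ is $(\beta,\nu)$-bounded, and $\tilde W$ is any layer of rank at most $r$.

The proof is in Appendix C. In the setting of Yu et al., (3) says that the optimal error is $\Theta(\sqrt{dL}\,\rho_r)$, with constants depending only on $C$. Their assumption $\sigma_{r+1}\le1$ is not needed.

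The theorem also shows that projecting onto the leading singular vectors can be far from optimal. Take $h=1$, $W_V=\nu I$, and a diagonal $\Xi$ with exactly $r+1$ nonzero entries, all distinct and in $[1/2,1]$. The SVD projection erases one token and has error at least $\nu\sqrt L/2$. For bounded $\beta$, the optimal error is $O(\nu\sqrt{L/(r+1)})$.

**The dependence on $L$ is necessary.** Take $d=2$, $r=h=1$, and $\Xi=W_Q=W_K=W_V=I_2$. The hypotheses of Yu et al. hold with $C=1$, and $w_1=1/\sqrt2$. By Theorem 2, every rank-one layer has error at least $\sqrt{L/2}$. Hence, the length-independent bound in their Theorem 3 does not hold as stated. Its proof bounds the norm of a sum of $L$ vectors by $\sqrt L$ times the largest norm, which is not valid in general. The next theorem recovers their bound for inputs without repetitions and closes the $\sqrt d$ gap in that case.

**Theorem 3.** Let $0\le r<d$ and let $M\ge1$ be an integer. Consider inputs of any length that use each column of $\Xi$ at most $M$ times.

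1. **(A length-independent bound.)** Every $(\beta,\nu)$-bounded layer has a projection of rank at most $r$ whose Frobenius error on each such input is at most $(1+2\beta)e^{2\beta}\nu\sqrt M\,\sigma_{r+1}$.
2. **(A matching lower bound.)** For every spectrum with $\sigma_d>0$, there are a vocabulary of distinct tokens with that spectrum and a $(0,\nu)$-bounded single-head layer with the following property. Every layer of rank at most $r$ has Frobenius error at least $\frac14\nu\sqrt M\,\sigma_{r+1}$ on some such input.

This theorem is also proved in Appendix C.

## 4 The Quadratic Law: Queries and Keys at Any Logit Scale

Theorem 2 is sharp when $\beta$ is bounded. For large $\beta$, it charges $\beta w_r$ for compressing the queries and keys. We can do better because a logit is bilinear in two tokens: suitable subspaces make both tokens enter the error through their residuals. For a nonincreasing sequence $w=(w_0,w_1,\dots)$, define
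$$
\mu_{r,h}(w)=\min\{w_aw_b:\ a,b\in\mathbb Z_{\ge0},\ a+hb\le r\}.
$$

**Theorem 4.** Let $\beta,\nu>0$ and $0\le r,s<d$.

1. **(Queries and keys pay a product of widths.)** Let $\Xi$ have widths $w=(w_j)$. Every $(\beta,\nu)$-bounded layer $W$ has a projection $\tilde W$ with $\operatorname{rank}\tilde W_Q,\operatorname{rank}\tilde W_K\le r$ and $\operatorname{rank}\tilde W_V\le s$ such that, for all $L\ge1$,
$$
\operatorname{Err}_L(W,\tilde W)\le\nu\sqrt L\,\big(w_s+3\min\{1,\beta\mu_{r,h}(w)\}\big).
$$
2. **(Both terms are necessary.)** Let $1=\omega_0\ge\dots\ge\omega_{d-1}>0$. There are a vocabulary with $w_j\le\omega_j$ for all $j$ and a $(\beta,\nu)$-bounded layer $W$ such that every $\tilde W$ obeying these rank bounds satisfies, for all $L\ge2$,
$$
\operatorname{Err}_L(W,\tilde W)\ge\frac{\nu\sqrt L}{10^4\,h}\,\big(\omega_s+\min\{1,\beta\mu_{r,h}(\omega)\}\big).
$$

The proof is in Appendix D. For one head, the bounds differ by a universal constant, and $\mu_{r,1}\le w_{\lfloor r/2\rfloor}^2$. The lower bound places no restriction on the norms of the compressed weights, so saturating the softmax does not help. By Theorem 1, the upper bound also holds with $81\rho_j$ in place of each $w_j$.

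The theorem reveals a dependence on the number of heads that a linear bound cannot detect. Let $\omega=(1,t,t,\dots)$ with $t$ small. Then $\mu_{r,h}=t$ for $1\le r\le h$, whereas $\mu_{r,h}=t^2$ for $r>h$. More heads can therefore require higher query and key ranks at the same accuracy.

## 5 Using the Bounds: How Much Rank Does Each Matrix Need?

Suppose that the tokens are values of an embedding $\phi:[-1,1]\to\mathbb R^d$. If $\phi$ is uniformly within $\delta_j$ of a vector-valued polynomial of degree less than $j$, then $w_j\le\delta_j$, because the coefficients of that polynomial span at most $j$ dimensions. This is the mechanism behind Theorem 1 of Yu et al. Finite smoothness thus gives polynomially decaying bounds on the widths, independently of the vocabulary size.

**Corollary 1.** Let $\alpha>0$, $0<\varepsilon<1$, $L\ge2$, and $0\le r,s<d$. Consider all vocabularies with $w_j\le(1+j)^{-\alpha}$ and all $(\beta,\nu)$-bounded layers. Value rank $s$ and query and key rank $r$ guarantee error $4\varepsilon\nu\sqrt L$ if
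$$
s+1\ge\varepsilon^{-1/\alpha},\qquad r\ge2\sqrt h\,(\beta/\varepsilon)^{1/(2\alpha)}.
$$
Conversely, if they guarantee error $\varepsilon\nu\sqrt L/(10^4h)$, then both inequalities hold with $r+h+1$ in place of $r$.

A bound linear in $w_r$ asks for query and key ranks of order $(\beta/\varepsilon)^{1/\alpha}$. For a fixed number of heads, Corollary 1 replaces this quantity by its square root and shows that the new exponent is optimal.

## 6 Conclusion

We have determined the optimal order of the uniform error of low-rank attention. The answer is expressed through the spectrum for bounded logits, and through the widths for arbitrary logits. Our results concern one layer, and we do not claim an efficient algorithm for finding the subspaces. The optimal dependence of the constants on $h$ remains open, as does a formula that is sharp in both the spectrum and an unbounded $\beta$.

## A Related Work

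### A.1 Low-rank Compression of Attention

The closest work is Yu et al. (2025). The problem is theirs, as is the construction that multiplies all three weight matrices by one projector.

Lesens et al. (2025) find the best Frobenius approximation of a given query–key product and show the benefit of treating its factors jointly. Conangla Planes (2026) gives upper and lower bounds for the expected Kullback–Leibler error of attention probabilities under low-rank updates, including updates shared across heads. Lee (2026) studies truncation of the logit matrix of a given input. These results concern a fixed input or an input distribution. Ours concern the layer output, uniformly over a vocabulary.

Lipschitz bounds for attention are developed by Castin et al. (2024). The product $w_aw_b$ in Theorem 4 is modeled on the classical inequality $\sigma_{a+b+1}(XY)\le\sigma_{a+1}(X)\sigma_{b+1}(Y)$.

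### A.2 Widths of Finite Sets

Theorem 1 contains several known special cases, up to constants. For orthogonal tokens, Sofman (1969) computed the width exactly; its square is the right side of (2). The theorem of Ball and Prodromou (2009) implies $w_{d-1}^2\le1/\sum_j\sigma_j^{-2}$ for arbitrary tokens. Logarithmic terms of the kind seen for flat spectra are familiar from Johnson and Lindenstrauss (1984), Carl and Pajor (1988), and Gluskin (1988), whose bounds involve the number of points. We are not aware of an earlier two-sided estimate for all ranks and spectra.

Our proof borrows the squared-cosine profile, which classically minimizes Fisher information on an interval. It also adapts the integration-by-parts proof of Hardy's inequality to matrices. Fisher information of densities on convex sets has recently been used in discrepancy theory as well (Akbas and Sra, 2026).

## B Proof of Theorem 1

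For the upper bound, we keep $r+k$ singular directions and then remove a $k$-dimensional subspace on which every token is small. Lemma 1 finds this subspace when the spectrum varies moderately. Lemma 2 handles very rapid variation. We write $P_F$ for the orthogonal projector onto $F$.

In both lemmas, $k\ge1$ is an integer, and the vectors $x_i=(x_{ij})_{j\le m}\in\mathbb R^m$ satisfy
$$
\|x_i\|\le1,\qquad \sum_ix_ix_i^\top=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)\succ0.
$$

**Lemma 1.** Let $a_1,\dots,a_m>0$ have sum $S$. Suppose that, for every $j$,
$$
\text{(i) } a_j\le\frac1{k\min\{1,\sigma_j^2\}},\qquad
\text{(ii) }\sigma_j^2\le e^{1/a_j},\qquad
\text{(iii) }a_j\le\frac S{6k}.
$$
Then some $k$-dimensional subspace $F$ satisfies $\|P_Fx_i\|^2\le544/S$ for all $i$.

*Proof.* Discard zero vectors, and put $n=2k$ and $u_i=\sum_ja_jx_{ij}^2$. Condition (iii) implies $m\ge6k$. Since $x_ix_i^\top\preceq\operatorname{diag}(\sigma_j^2)$, we have $\sum_jx_{ij}^2/\sigma_j^2\le1$. By (i),
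$$
u_i\le\frac1k\sum_jx_{ij}^2(1+\sigma_j^{-2})\le\frac2k.\tag{4}
$$

**Step 1: A random matrix that is small on every token.** Let $\psi(t)$ equal $1$ on $[0,\frac12]$, $\sin^2(\pi t)$ on $[\frac12,1]$, and $0$ on $[1,\infty)$. The function $v=-\log\psi$ is convex and nondecreasing on $[0,1)$. Draw $Y\in\mathbb R^{m\times n}$, with rows $Y_j$, from the density
$$
f(Y)\ \propto\ \exp\Big(-\frac{41}2\sum_j\frac{\|Y_j\|^2}{a_j}\Big)\prod_i\psi(\|Y^\top x_i\|).
$$
This density has a Lipschitz gradient. It has compact support because the $x_i$ span $\mathbb R^m$. Write $f=e^{-H}$ where $f>0$, and set $t_i=\|Y^\top x_i\|$. Almost surely, $t_i<1$ for all $i$.

The Laplacian of $z\mapsto v(\|z\|)$ on the open unit ball of $\mathbb R^n$ is almost everywhere $\kappa(\|z\|)$, where
$$
\kappa(t)=v''(t)+(n-1)v'(t)/t.
$$
It vanishes for $t<\frac12$. On $(\frac12,1)$, we have $\psi v''=2\pi^2$ and $0\le\psi v'\le\pi$. Thus, $0\le\psi\kappa\le2\pi^2+2\pi(n-1)\le27k$.

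Let $\nabla_j$ and $\Delta_j$ act on row $j$. We have $\int\Delta_jf=0$, and $\Delta_jf=f\,(\|\nabla_jH\|^2-\Delta_jH)$ almost everywhere on the support. Since $f\Delta_jH$ is bounded there,
$$
\mathbb E\|\nabla_jH\|^2=\mathbb E\,\Delta_jH=\frac{82k}{a_j}+\sum_ix_{ij}^2\,\mathbb E\,\kappa(t_i).\tag{5}
$$

**Step 2: The contribution of one token.** We claim that
$$
\mathbb E\,\kappa(t_i)\le27k\,e^{-1/u_i}.\tag{6}
$$
Under the Gaussian factor of $f$ alone, $z=Y^\top x_i$ has law $N(0,\frac{u_i}{41}I_n)$. Moreover, $Y=cz^\top+Y'$, where $c_j=a_jx_{ij}/u_i$ and $Y'$ is a Gaussian matrix independent of $z$. Set
$$
g(z)=\mathbb E_{Y'}\prod_{l\ne i}\psi\big(\|(cz^\top+Y')^\top x_l\|\big).
$$
Marginals of log-concave functions are log-concave (Prékopa, 1973), so $g$ is log-concave. It is also rotation invariant, because the law of $Y'$ is invariant under right multiplication by orthogonal matrices. Hence, $g$ is a nonincreasing function of $\|z\|$, which we denote by $g(t)$.

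Under $f$, the density of $t_i$ is therefore proportional to $\psi(t)q(t)$, where $q(t)=g(t)t^{n-1}e^{-41t^2/(2u_i)}$. Substituting $t=2s$ gives
$$
\int_{1/2}^1q(t)\,dt\le2^ne^{-123/(32u_i)}\int_{1/4}^{1/2}q(s)\,ds.
$$
By (4), $n\le4/u_i$. Since $123/32-4\log2>1$, the prefactor is at most $e^{-1/u_i}$. Finally, $\mathbb E\kappa(t_i)\le27k\int_{1/2}^1q\big/\int_0^{1/2}q$, which proves (6).

**Step 3: Summing over the vocabulary.** The function $\varphi(u)=ue^{-1/u}$ has $\varphi(0)=0$ and $\varphi''(u)=u^{-3}e^{-1/u}>0$. Since $\sum_jx_{ij}^2\le1$, Jensen's inequality and (ii) give
$$
\sum_i\varphi(u_i)\le\sum_{i,j}x_{ij}^2\varphi(a_j)=\sum_j\sigma_j^2a_je^{-1/a_j}\le S.
$$
By (i), $a_j^2\sigma_j^2\le a_j$ when $\sigma_j\le1$, and $a_j^2\le a_j$ when $\sigma_j>1$. Splitting the indices accordingly, we obtain
$$
\sum_ie^{-1/u_i}\sum_ja_j^2x_{ij}^2\le\sum_{j:\,\sigma_j\le1}a_j^2\sigma_j^2+\sum_i\varphi(u_i)\le2S.
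$$
With $D=\operatorname{diag}(a_j)$, equations (5) and (6) now yield
$$
\mathbb E\|D\nabla H\|_F^2\le82kS+54kS=136kS.\tag{7}
$$

**Step 4: Many singular values are large.** Put $\lambda=S/(544k)$, $R=(Y^\top Y+\lambda I)^{-1}$, and $\Phi(Y)=DYR$. The differential of $\Phi$ is
$$
d\Phi=D(dY)R-DYR\big((dY)^\top Y+Y^\top dY\big)R.
$$
Taking its trace as a linear map of $dY$ gives
$$
\operatorname{div}\Phi=S\operatorname{tr}R-\langle DYR,YR\rangle-\operatorname{tr}(DYRY^\top)\operatorname{tr}R.
$$
We have $\|YR\|_F^2\le\operatorname{tr}R$ and $\operatorname{tr}(YRY^\top)\le n$. By (iii),
$$
\operatorname{div}\Phi\ge\big(S-(n+1)\|D\|\big)\operatorname{tr}R\ge\tfrac S2\operatorname{tr}R.
$$
Integration by parts, the Cauchy–Schwarz inequality, and (7) give
$$
\tfrac S2\,\mathbb E\operatorname{tr}R\le\mathbb E\operatorname{div}\Phi=\mathbb E\langle YR,D\nabla H\rangle\le(\mathbb E\operatorname{tr}R)^{1/2}(136kS)^{1/2}.
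$$
Thus, $\mathbb E\operatorname{tr}R\le1/\lambda$. Fix $Y$ with $\operatorname{tr}R\le1/\lambda$ and all $t_i<1$.

At least $k+1$ of its $2k$ singular values are at most $\sigma_k(Y)$. Hence, $(k+1)/(\sigma_k(Y)^2+\lambda)\le1/\lambda$, which gives $\sigma_k(Y)^2\ge k\lambda=S/544$. Let $F$ be the span of the leading $k$ left singular vectors of $Y$. Then $\sigma_k(Y)\|P_Fx_i\|\le\|Y^\top x_i\|<1$ for every $i$. ∎

**Lemma 2.** Let $B_1,\dots,B_p\subseteq\{1,\dots,m\}$ be disjoint sets whose sizes satisfy $n_1\ge k$ and $n_{l+1}\ge2n_l$. Suppose that $\sigma_j^2\le e^{n_{l+1}}$ whenever $j\in B_l$ and $l<p$. Then some $k$-dimensional subspace $F$ satisfies $\|P_Fx_i\|^2\le1600/p$ for all $i$.

*Proof.* Write $x^{(l)}$ for the restriction of $x$ to $B_l$. For $s<p$, let $T_s=\{i:\|x_i^{(s)}\|>2^{-s}\}$. Summing squared norms gives $|T_s|\le4^sn_se^{n_{s+1}}$. Since $n_{s+1}\ge2s$ and $k\le n_s\le n_{s+1}/2$, we have
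$$
2^{k/2}|T_s|\le e^{5n_{s+1}/2}.
$$

Let $Y_l\in\mathbb R^{n_l\times k}$ have uniformly random orthonormal columns. For $\|y\|\le1$,
$$
\mathbb E\exp\big(n_l\|Y_l^\top y\|^2/4\big)\le2^{k/2}.
$$
Indeed, a standard Gaussian $G\in\mathbb R^{n_l}$ satisfies $\mathbb E\exp(\frac14\sum_{j\le k}G_j^2)=2^{k/2}$, and we apply Jensen's inequality conditionally on $G/\|G\|$.

Summing over $T_s$ and applying Jensen's inequality again, we get, for $s<l$,
$$
\mathbb E\max_{i\in T_s}\|Y_l^\top x_i^{(l)}\|^2\le\frac{10n_{s+1}}{n_l}\le10\cdot2^{-(l-s-1)},
$$
where an empty maximum is zero. For each $l$, we can therefore fix $Y_l$ so that
$$
\sum_{s<l}2^{(l-s-1)/2}\max_{i\in T_s}\|Y_l^\top x_i^{(l)}\|^2\le\frac{10}{1-2^{-1/2}}<36.
$$

Let $Y\in\mathbb R^{m\times k}$ equal $Y_l$ on the rows $B_l$ and vanish elsewhere, so that $Y^\top Y=pI$. Given $i$, let $s$ be the first index with $i\in T_s$, or $s=p$ if there is none. Then
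$$
\|Y^\top x_i\|\le\sum_{l<s}2^{-l}+1+6\sum_{l>s}2^{-(l-s-1)/4}<40.
$$
Take $F$ to be the range of $Y$. ∎

We also need a standard net. A maximal subset $\mathcal N$ of the unit sphere in $\mathbb R^b$ with pairwise distances greater than one has at most $3^b$ points, by comparing volumes. Every unit vector is within distance one of $\mathcal N$. Hence, for all vectors $z$ and matrices $B$,
$$
\max_{\zeta\in\mathcal N}\langle\zeta,z\rangle\ge\|z\|/2,\qquad \max_{\zeta\in\mathcal N}\|B\zeta\|\ge\|B\|/2.\tag{8}
$$

*Proof of Theorem 1.* We first unroll (1) for a given $k$ and $m=r+k$. Call $j\le m$ *light* if $\sigma_j^2\le e^k$, and *heavy* otherwise. For heavy $j$, put $b_j=\lceil\log\sigma_j^2\rceil>k$.

Starting at $m$, the recursion visits all light indices and then heavy indices $j_1>\dots>j_J$, possibly with $J=0$. Write
$$
c_s=b_{j_s},\qquad j_{s+1}=j_s-c_s,\qquad I_s=\{j\ge1:j_{s+1}<j\le j_s\}.
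$$
The blocks $I_1,\dots,I_J$ partition the heavy indices, and $c_1\le\dots\le c_J$. For $s<J$, we have $|I_s|=c_s$ and $b_j\le c_{s+1}$ on $I_s$. Moreover,
$$
\Gamma:=\Gamma_k(m)=J+\sum_{j\text{ light}}\frac1{k\min\{1,\sigma_j^2\}}.
$$

**The upper bound.** Rotate so that $\Xi\Xi^\top=\operatorname{diag}(\sigma_j^2)$, and write $\rho=\rho_r$. If $\sigma_{r+1}=0$, then $w_r=0$. If $24\rho^2>1$, then $w_r\le1\le5\rho$. We may thus assume $0<24\rho^2\le1$.

Let $m$ count the indices with $\sigma_j^2\ge24\rho^2$. If $m\le r$, then $w_r\le\sigma_{r+1}\le5\rho$. Otherwise, put $k=m-r$, so that $\Gamma\ge\rho^{-2}\ge24$, and restrict the tokens to their first $m$ coordinates. Call $s<J$ *steep* if $c_{s+1}\ge2c_s$, and let $p$ be the number of steep indices.

Suppose first that $p\le\Gamma/4$. Set $a_j=1/(k\min\{1,\sigma_j^2\})$ for light $j$, and $a_j=1/b_j$ for heavy $j$. Conditions (i) and (ii) of Lemma 1 hold. Each block with $s<J$ that is not steep contributes at least $1/2$ to $S$, so
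$$
S\ge(\Gamma-1-p)/2\ge\Gamma/4.
$$
Condition (iii) follows from $a_j\le1/(24k\rho^2)\le\Gamma/(24k)\le S/(6k)$. Lemma 1 gives a $k$-dimensional $F\subseteq\mathbb R^m$ with $\|P_Fx_i\|^2\le2176\rho^2$.

Suppose instead that $p>\Gamma/4$, and list the steep indices as $s_1<\dots<s_p$. The blocks $B_l=I_{s_l}$ satisfy the hypotheses of Lemma 2, because $c_{s_{l+1}}\ge c_{s_l+1}\ge2c_{s_l}$. We obtain a $k$-dimensional $F$ with $\|P_Fx_i\|^2\le6400\rho^2$.

In both cases, $E=\mathbb R^m\cap F^\perp$ has dimension $r$. The coordinates of any token beyond $m$ have squared norm at most $\sigma_{m+1}^2<24\rho^2$, with $\sigma_{d+1}=0$. Hence, $\operatorname{dist}(x_i,E)^2\le6424\rho^2<(81\rho)^2$.

**The lower bound.** Every positive semidefinite matrix is a finite sum of terms $xx^\top$ with $\|x\|\le1$, and adding tokens cannot decrease the width. It therefore suffices to construct tokens with $\sum xx^\top\preceq\operatorname{diag}(\sigma_j^2)$ and width at least $\rho_r/5$. Assume $\rho_r>0$, and choose $k$ with $\Gamma=\rho_r^{-2}$.

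For each light $j$, include $\min\{1,\sigma_j\}e_j$. Split each $I_s$ into at most two pieces of size at most $(c_s+1)/2$. On the coordinates of each piece, include a net as in (8), scaled by $1/\sqrt3$. On those coordinates, its tokens satisfy
$$
\sum xx^\top\preceq3^{(c_s-1)/2}I\preceq e^{c_s-1}I\preceq\sigma_{j_s}^2I,
$$
as required.

Suppose that all these tokens are within $\varepsilon$ of a subspace $E$ with $\dim E\le r$. Choose $Z\in\mathbb R^{m\times k}$ with orthonormal columns in $E^\perp\cap\mathbb R^m$. Then $\|Z^\top x\|\le\varepsilon$ for every token.

A light row $j$ of $Z$ has squared norm at most $\varepsilon^2/\min\{1,\sigma_j^2\}$. By (8), the rows in each piece form a matrix of spectral norm at most $2\sqrt3\,\varepsilon$, and hence of squared Frobenius norm at most $12k\varepsilon^2$. Summing gives $k=\|Z\|_F^2\le24k\varepsilon^2\Gamma$. Therefore, $\varepsilon\ge\rho_r/5$. ∎

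## C Proof of Theorem 2 and Theorem 3

Each output column of a head is an average of value vectors. We bound separately the change in those vectors and the change in their weights. The softmax estimate below is standard; see, e.g., Lee (2026, Theorem A.1).

**Lemma 3.** Let $W$ be $(\beta,\nu)$-bounded and let $\tilde W_V=W_VP$. Suppose that $\|(I-P)x\|\le w$ and $|x^\top(A_i-\tilde A_i)y|\le\delta$ for all tokens $x,y$ and heads $i$. Then
$$
\operatorname{Err}_L(W,\tilde W)\le\nu\sqrt L\,(w+\min\{2,\delta\}).
$$

*Proof.* At a point where the softmax equals $p$, its derivative in direction $c$ has entries $p_t(c_t-\langle p,c\rangle)$. Their absolute values sum to at most $\sqrt{\operatorname{Var}_p(c)}\le\|c\|_\infty$. Integrating, corresponding columns $p,\tilde p$ of the two softmax matrices satisfy $\|p-\tilde p\|_1\le\min\{2,\delta\}$.

The output columns of head $i$ differ by $V_iU(p-\tilde p)+V_i(I-P)U\tilde p$. This vector has norm at most $(\nu/\sqrt h)(\min\{2,\delta\}+w)$. Sum the squares over heads and columns. ∎

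*Proof of Theorem 2.* Let $P$ project onto a subspace attaining $w_r$, and multiply all three weight matrices by $P$ on the right. Since
$$
A_i-PA_iP=(I-P)A_i+PA_i(I-P),
$$
Lemma 3 applies with $w=w_r$ and $\delta=2\beta w_r$.

For the lower bound, let $U$ consist of $L$ copies of one token $x$. Whatever the queries and keys are, the error is $\sqrt L\,\|W_Vx-\tilde W_Vx\|$. This is at least $\nu\sqrt{L/h}\operatorname{dist}(x,E)$, where $E$ is the range of $W_V^{-1}\tilde W_V$. Since $\dim E\le r$, maximizing over $x$ proves the claim. Equation (3) now follows from Theorem 1. ∎

*Proof of Theorem 3.* **The upper bound.** Multiply all three weight matrices on the right by the projector $P$ onto the leading $r$ left singular vectors of $\Xi$. Put $\Delta=(I-P)U$. Since $UU^\top\preceq M\Xi\Xi^\top$, we have $\|\Delta\|\le\sqrt M\sigma_{r+1}$. Also, $\|U\|_F\le\sqrt L$.

Fix a head with matrices $A$ and $V$. Let $T,\tilde T$ be its original and compressed logit matrices, and let $G,\tilde G$ be their softmaxes. Then
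$$
\|T-\tilde T\|_F=\|\Delta^\top AU+(PU)^\top A\Delta\|_F\le2\beta\sqrt L\,\|\Delta\|.
$$
On the segment from $T$ to $\tilde T$, all logits lie in $[-\beta,\beta]$. Thus, every probability is at most $e^{2\beta}/L$, and so is the norm of each column's Jacobian $\operatorname{diag}(p)-pp^\top$. It follows that
$$
\|\tilde G\|_F\le e^\beta,\qquad\|G-\tilde G\|_F\le2\beta e^{2\beta}\|\Delta\|/\sqrt L.
$$
The error of the head is $VU(G-\tilde G)+V\Delta\tilde G$. Its Frobenius norm is at most $(1+2\beta)e^{2\beta}\|V\|\|\Delta\|$. Summing squares over the heads proves the claim.

**The lower bound.** Let $\Sigma=\operatorname{diag}(\sigma_j)$. Choose $t_1,\dots,t_n>0$ proportional to $n+1,\dots,2n$, with $\sum t_l^2=1$. Then $1/(2\sqrt n)\le t_l\le2/\sqrt n$. The tokens
$$
t_l\,2^{-d/2}\,\Sigma\epsilon,\qquad 1\le l\le n,\quad\epsilon\in\{-1,1\}^d,
$$
are distinct and have the prescribed spectrum. They lie in the unit ball for large $n$. Take $W_Q=W_K=0$ and $W_V=\nu I$.

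Given $\tilde W$, choose a unit vector $z\in\operatorname{span}(e_1,\dots,e_{r+1})$ orthogonal to the range of $\tilde W_V$. Let the columns $u_t$ of $U$ consist of $M$ copies of each token with $\langle z,x\rangle>0$. Then $1\le L\le Mn2^{d-1}$.

For uniform random signs, $\mathbb E|\langle y,\epsilon\rangle|\ge\|y\|/\sqrt2$ for every $y$ (Szarek, 1976). Since $\|\Sigma z\|\ge\sigma_{r+1}$,
$$
\sum_{t=1}^L\langle z,u_t\rangle\ge M\cdot\frac{\sqrt n}2\cdot2^{d/2}\cdot\frac{\sigma_{r+1}}{2\sqrt2}.
$$
The compressed output is orthogonal to $z$, while each original output column equals $\frac\nu L\sum_tu_t$. The error is therefore at least $\frac\nu{\sqrt L}\sum_t\langle z,u_t\rangle\ge\frac14\nu\sqrt M\sigma_{r+1}$. ∎

## D Proof of Theorem 4 and Corollary 1

For the upper bound, we enlarge one good subspace by the images of another under all heads. For the lower bound, we pair strong directions with weak ones and expose a logit error using only two different tokens.

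*Proof of Theorem 4.* **The upper bound.** Let $E_j$ attain $w_j$, and let $(a,b)$ attain $\mu=\mu_{r,h}(w)$. We may assume $a\ge b$, since otherwise exchanging them preserves $a+hb\le r$. Let $P_Q$, $P_K$, and $P_V$ project onto
$$
E_a+\sum_{i=1}^hA_iE_b,\qquad E_a+\sum_{i=1}^hA_i^\top E_b,\qquad E_s,
$$
respectively. Their ranks are at most $r$, $r$, and $s$. Write $P_Q^\perp=I-P_Q$ and $P_K^\perp=I-P_K$. Then
$$
A_i-P_QA_iP_K=P_Q^\perp A_i+A_iP_K^\perp-P_Q^\perp A_iP_K^\perp.
$$
Every token satisfies $\|P_Q^\perp x\|,\|P_K^\perp x\|\le w_a$. Moreover, $P_Q^\perp A_iP_{E_b}=0$ and $P_{E_b}A_iP_K^\perp=0$. Hence, for all tokens $x,y$,
$$
|x^\top(A_i-P_QA_iP_K)y|\le\beta(2w_aw_b+w_a^2)\le3\beta\mu.
$$
Lemma 3 gives the upper bound.

**The lower bound.** Number the coordinates $0,\dots,d-1$. Put $\Omega=\operatorname{diag}(\omega_j)$, $\mu=\mu_{r,h}(\omega)$, and $\gamma=\min\{1,\beta\mu\}$. For a net $\mathcal N\subset\mathbb R^d$ as in (8), take the tokens
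$$
\Omega\zeta\quad\text{and}\quad\Omega\big(\pm\tfrac34e_0\pm\tfrac14\zeta\big),\qquad\zeta\in\mathcal N,
$$
with all four choices of signs. Keeping the first $j$ coordinates shows that $w_j\le\omega_j$. We construct one layer for each term of the bound.

**Claim 1: Some layer forces error at least $\nu\sqrt L\,\omega_s/(2\sqrt h)$.** If $\dim E\le s$, then $\|(I-P_E)\Omega\|\ge\omega_s$ by the Eckart–Young theorem. Thus, $w_s\ge\omega_s/2$ by (8). Apply Theorem 2 with $W_Q=W_K=0$ and $W_V=(\nu/\sqrt h)I$.

**Claim 2: Some layer forces error at least $\nu\sqrt L\,\gamma/(5000h)$.** For $0\le j\le r$, write $r-j=h\,b(j)+i(j)-1$ with $b(j)\ge0$ and $1\le i(j)\le h$. Fix a unit vector $g\in\mathbb R^{d_h}$, and define
$$
B_i=\sum_{j:\,i(j)=i}e_je_{b(j)}^\top,\qquad A_i=\gamma\,\Omega^{-1}B_i\Omega^{-1},\qquad V_i=\frac\nu{\sqrt h}\,ge_0^\top.
$$
Each $B_i$ has at most one nonzero entry in each row and column, and its rank is at most $\lceil(r+1)/h\rceil\le d_h$. Hence, $A_i$ can be factored into query and key blocks. Since $j+hb(j)\le r$, we have $\omega_j\omega_{b(j)}\ge\mu$, and so $\|A_i\|\le\gamma/\mu\le\beta$. The layer is therefore $(\beta,\nu)$-bounded.

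Let $\operatorname{rank}\tilde W_Q\le r$, and put $D_i=\Omega(A_i-\tilde A_i)\Omega$. There is a unit vector $z\in\operatorname{span}(e_0,\dots,e_r)$ with $\tilde W_Q\Omega z=0$. It satisfies
$$
\sum_i\|D_i^\top z\|^2=\gamma^2\sum_i\|B_i^\top z\|^2=\gamma^2.
$$
Fix a head with $\|D_i\|\ge\gamma/\sqrt h$. By (8), there are $\zeta,\eta\in\mathcal N$ with $\zeta^\top D_i\eta\ge\gamma/(4\sqrt h)$.

Choose a sign $\theta$ with $\theta\eta_0\le0$. The two vectors $\frac34\theta e_0\pm\frac14\zeta$ differ by $\zeta/2$, and both have $\theta$ times their zeroth coordinate at least $1/2$. One of them, denoted by $\xi$, therefore satisfies
$$
|(\xi-\eta)^\top D_i\eta|\ge\frac\gamma{16\sqrt h},\qquad|\xi_0-\eta_0|\ge\frac12.\tag{9}
$$

Let $U$ contain $\lfloor L/2\rfloor$ copies of $x=\Omega\xi$ and $\lceil L/2\rceil$ copies of $y=\Omega\eta$. At a position holding $y$, let $p$ and $\tilde p$ be the total weights that the original and compressed head assign to the copies of $x$. With $\ell(t)=(1+e^{-t})^{-1}$, we have
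$$
p=\ell(t),\qquad\tilde p=\ell\big(t-(\xi-\eta)^\top D_i\eta\big),\qquad t=\gamma(\xi-\eta)^\top B_i\eta+\log\frac{\lfloor L/2\rfloor}{\lceil L/2\rceil}.
$$
Here, $|t|\le2+\log2<3$. The function $\ell$ is increasing, and $\ell'\ge1/60$ on $[-4,4]$. By (9),
$$
|p-\tilde p|\ge\frac\gamma{960\sqrt h},\qquad\|V_i(x-y)\|\ge\frac\nu{2\sqrt h}.
$$

Put $\varepsilon=\operatorname{Err}_L(W,\tilde W)/\sqrt L$. Constant inputs show that $\|(V_i-\tilde V_i)u\|\le\varepsilon$ for every token $u$. At each position holding $y$, the error of head $i$ is
$$
(p-\tilde p)V_i(x-y)+(V_i-\tilde V_i)\big(\tilde px+(1-\tilde p)y\big).
$$
There are at least $L/2$ such positions, so this vector has norm at most $\sqrt2\,\varepsilon$. Its second term has norm at most $\varepsilon$. Consequently, $(1+\sqrt2)\varepsilon\ge\nu\gamma/(1920h)$, which proves Claim 2.

Use the layer from Claim 1 if $\omega_s\ge\gamma$, and the layer from Claim 2 otherwise. Since $\max\{\omega_s,\gamma\}\ge(\omega_s+\gamma)/2$, the theorem follows. ∎

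*Proof of Corollary 1.* Take $a=\lfloor r/2\rfloor$ and $b=\lfloor r/(2h)\rfloor$. Then $a+hb\le r$ and $(1+a)(1+b)\ge r^2/(4h)$. The stated ranks give $w_s\le\varepsilon$ and $\beta\mu_{r,h}(w)\le\varepsilon$, so the upper bound in Theorem 4 proves sufficiency.

For the converse, apply its lower bound with $\omega_j=(1+j)^{-\alpha}$. Since $\varepsilon<1$, we obtain $\omega_s\le\varepsilon$ and $\beta\mu_{r,h}(\omega)\le\varepsilon$. The arithmetic–geometric mean inequality gives $(1+a)(1+b)\le(r+h+1)^2/(4h)$ whenever $a+hb\le r$. Thus, $\mu_{r,h}(\omega)\ge\big(4h/(r+h+1)^2\big)^\alpha$, and rearranging gives the two required inequalities. ∎
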